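# The Exponent of Outlier-Robust Orthogonal Regression on Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

How long does it take to fit a geometric model when only a fraction $\alpha$ of the data are inliers? RANSAC needs about $\alpha^{-s}$ trials, where $s$ is the minimal sample size, and $\ell^1$ methods need evenly spread outliers. We show that if the inliers are sampled from a $k$-dimensional analytic surface, exact recovery takes time $O(\alpha^{-1-k/2-\epsilon})$, whatever the dimension of the model. No initialization is needed, and the outliers are arbitrary apart from mild separation and identifiability conditions. For the essential matrix this replaces the exponent $5$ by $5/2$, and by $2$ when the scene is a surface. We prove statistical query lower bounds with the same exponents. The main tool is an algorithm that lists all bounded real polynomials passing near a well-spread subset of an arbitrary point set. Its running time has the optimal exponent, unconditionally, in every degree and dimension.

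## 1 Introduction

Let $\mathcal Y$ be a matrix whose $L$ columns lie in $\mathbb S^{D-1}$, and let $\mathcal M\subset\mathbb S^{D-1}$ be a manifold of models. Outlier-robust orthogonal regression (Anonymous) is the problem
$$\min_{b\in\mathcal M}\ \|\mathcal Y^\top b\|_0 .$$
The $N$ points orthogonal to the true model $b^*$ are inliers and the other $M$ are outliers. In geometric vision $D$ is a small constant, and the difficulty comes from a small inlier ratio $\alpha=N/L$. We ask which power of $1/\alpha$ the problem costs.

**The Sphere.** For $\mathcal M=\mathbb S^{D-1}$, RANSAC needs about $\alpha^{-(D-1)}$ trials. The $\ell^1$ relaxation tolerates on the order of $N^2$ outliers, provided that they are nearly uniform (Zhu et al., 2018).

**The Essential Manifold.** A correspondence $(z,z')$ between two images gives a data point $y\propto\operatorname{vec}(zz'^\top)$. The manifold $\mathcal M_E$ consists of the normalized matrices $[t]_\times Q$ with $Q\in\mathbb{SO}(3)$. Five-point RANSAC (Nistér, 2004) needs about $\alpha^{-5}$ trials. The inliers are far from uniform, since a scene point has only three degrees of freedom. Anonymous shows that the manifold constraint can protect $\ell^1$ minimization against such skew. At small $\alpha$, however, the guarantee still needs evenly spread outliers, and convergence to $b^*$ is proved only from a nearby start.

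**Contributions.** We show that the dimension $k$ of the inliers controls the cost.

- *Recovery*: We recover $b^*$ exactly in linear time among up to $N^{1+2/k-\epsilon}$ outliers (Theorem 3). With sample access, the time is $O(\alpha^{-1-k/2-\epsilon})$ (Corollary 4).
- *List recovery*: We give a noise-tolerant algorithm for listing real polynomials whose time nearly equals the worst-case size of its output (Theorem 1).
- *Lower bound*: No statistical query algorithm has a smaller exponent in any row of the following table (Theorem 5). The table omits $\epsilon$.

| Problem | $k$ | RANSAC | This paper | Outliers in linear time |
|---|---|---|---|---|
| Hyperplane in $\mathbb R^D$, $D\ge4$ | $D-2$ | $\alpha^{-(D-1)}$ | $\alpha^{-D/2}$ | $N^{D/(D-2)}$ |
| Essential matrix, scene fills a volume | 3 | $\alpha^{-5}$ | $\alpha^{-5/2}$ | $N^{5/3}$ |
| Essential matrix, scene is a surface | 2 | $\alpha^{-5}$ | $\alpha^{-2}$ | $N^{2}$ |

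## 2 Prior Art: Estimation from Few Inliers

**Sampling and Voting.** NAPSAC (Myatt et al., 2002) improves RANSAC (Fischler & Bolles, 1981) heuristically by sampling nearby points. The $\epsilon$-$t$-nets of Alon et al. (2020) are a rigorous counterpart. They give a short list containing an outlier-free sample, but for two views their theorem needs $L\gtrsim\alpha^{-4}$. Aiger et al. (2021) fit a hyperplane at resolution $w$ in time $\tilde O(L+w^{-(D-1)})$. A band of width $w$ holds more inliers than uniform outliers only when $w\lesssim\alpha$.

**Curves in Clutter.** The closest algorithmic idea is that of Arias-Castro et al. (2006), who count points in thin strips and join strips that continue one another. They detect a $C^2$ curve carrying order $L^{1/3}$ points among *uniform* outliers in time $O(L^2\log L)$. Uniformity makes false continuations die out. Arbitrary outliers can create many false continuations, and controlling them is our main task.

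**List Decoding and Incidences.** Sudan (1997) lists univariate polynomials through order $\sqrt L$ of $L$ points. Arora & Khot (2003) study noisy real versions, and Karmalkar et al. (2019) treat high-dimensional regression at constant $\alpha$. Wolff (1997) bounds tangencies of circles, and Guth et al. (2019) prove sharp incidence bounds for well-spaced tubes. Our choice of scales resembles the thin/thick alternative of the latter. We control tangencies by the principle that a bounded function is nearly constant, on average, at most scales. This comes from quantitative differentiation (Dorronsoro, 1985; Jones, 1990).

## 3 Formulation

### 3.1 Set up: Data Model, Assumptions, Notations

Fix $D$, $k$, $\kappa\ge1$ and $\epsilon>0$. Implied constants may depend on all fixed parameters. Statements hold for $L$ large enough, or for $\alpha$ and $h$ small enough. We count real arithmetic operations, floors and random draws.

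Let $x(y)\in\mathbb R^k$ be a choice of $k$ coordinates of $y$. We treat the choice as known, since all choices can be tried. A *patch* is a real analytic map $\Gamma:\Omega\to\mathbb S^{D-1}\cap\langle b^*\rangle^\perp$ on a cube $\Omega\subset\mathbb R^k$ of side $1/\kappa$, with $x(\Gamma(x))=x$ and $\|\partial^\nu\Gamma\|\le\kappa^{|\nu|+1}\nu!$. Neither $\Omega$ nor $\Gamma$ is known. Put
$$V=\operatorname{span}\Gamma(\Omega),\qquad e(y)=\|y-\Gamma(x(y))\|_2,$$
with $e(y)=\infty$ if $x(y)\notin\Omega$.

**Assumption 1** (Inliers cover a patch, with noise $\delta$). Every cube of side $L^{-1/(k+2)-\epsilon}$ in $\Omega$ contains $x(y)$ for a data point $y$ with $e(y)\le\delta$.

For exact recovery we take $\delta=0$ and add three conditions.

**Assumption 2** (Separation). No data point has $0<e(y)<L^{-\kappa}$.

**Assumption 3** (General position on the patch). If a data point with $e(y)=0$ lies in the span of some other data points, then that span contains $V$.

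**Assumption 4** (Minimal solver). We have $|\mathcal M\cap V^\perp|\le\kappa$. Given any subspace $W$, a solver returns at most $\kappa$ models in constant time, and returns $\mathcal M\cap W^\perp$ whenever this set has at most $\kappa$ elements.

*Remark 1.* Assumption 1 needs only about $L^{k/(k+2)+k\epsilon}$ inliers. The exponent $\kappa$ in Assumption 2 can be any constant. The outliers need not be in general position and may contain other structures.

**Notations.** Polynomials have $k$ variables and degree at most $p$, and $d=\binom{k+p}{p}$. For a dyadic cube $I=a+\lambda[0,1)^k$, expand $g$ in the local coordinates $(x-a)/\lambda$. Let $\|g\|_I$ be the sum of the absolute values of the coefficients, and let $|g|_I$ be the same sum without the constant term. We omit $I$ for the unit cube. If $I'\subset I$ have side ratio $\lambda$, the binomial theorem gives
$$\sup_{I'}|g|\le\|g\|_{I'}\le\|g\|_I\le(2/\lambda)^p\|g\|_{I'},\qquad |g|_{I'}\le2^p\lambda\|g\|_I. \tag{1}$$
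It also bounds the degree-$j$ coefficients on $I'$ by $2^p\lambda^j\|g\|_I$.

Let $\mathcal L_I$ be the lattice of polynomials whose local coefficients lie in $d^{-1}\mathbb Z$. Rounding gives $[g]_I\in\mathcal L_I$ with $\|g-[g]_I\|_I\le1/2$.

### 3.2 Algorithms

Taylor expansion and a random projection will reduce recovery to the following problem. Divide $[0,1)^k$ into dyadic cubes of side $h$, called *columns*. Each column $u$ holds at most $n$ points $(x,v)$ with $x\in u$ and $v\in\mathbb R$. We seek a polynomial $g^*$ that passes near one point in many columns. The *density* of a set of columns is the fraction of all columns that it contains.

For a constant $K$, define counts and scores by
$$c_u(g,r)=\#\{(x,v)\text{ in }u:\ |v-[g]_u(x)|\le r\},\qquad f_u(g)=\frac{c_u(g,3)}{c_u(g,K)},$$
with $0/0=0$.

**Continuation.** Algorithm 1 extends a fit from one column to the whole cube. The constant $R$ is a power of two.

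> **Algorithm 1.** *Input:* a column $I_0$ and a polynomial $g_0$.
>
> For $j=1,\dots,J=\lceil\log_R(1/h)\rceil$:
> 1. Let $I_j\supset I_0$ be the dyadic cube of side $\min(1,R^jh)$.
> 2. Let $\mathcal N_j=\{g\in\mathcal L_{I_j}:\|g-g_{j-1}\|_{I_{j-1}}\le2\}$.
> 3. Draw a large constant number of uniform columns in $I_j$. Accept each $g\in\mathcal N_j$ whose mean score on them is at least $95/K$.
> 4. With probability $1/2$, draw $g_j$ uniformly from the accepted polynomials. Otherwise, or if there are none, draw it uniformly from $\mathcal N_j$.
>
> Return $g_J$.

**Refinement.** Outliers may crowd around $g^*$, so we fit at a sequence of decreasing widths. Let $\gamma\le1/(4\kappa)$ be the reciprocal of an integer, and let $B$ be a power of $2K$ in $[h^{-\gamma^2/2},h^{-\gamma^2}]$. Let $a_0$ be $n$ rounded up to a power of $B^\gamma$.

A *schedule* has length $m\le2\kappa/\gamma$. It consists of widths $1=w_0\ge\dots\ge w_m\ge\delta$ that are powers of two, and caps $a_0\ge\dots\ge a_m\ge1$ that are powers of $B^\gamma$, such that
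$$r_i:=\frac{w_{i-1}}{w_i}\le h^{-4\kappa\gamma}\frac{a_{i-1}}{a_i},\qquad w_m\le h^{-4\kappa\gamma}a_0\delta. \tag{2}$$

Algorithm 2 builds a tree. Each node has a polynomial and keeps a subset of the points. At level $i$, call an element of $\mathcal L_u$ *admissible* if, for all $j\ge1$, its degree-$j$ coefficients are at most $2^ph^jr_i+2$ in absolute value. We set $c_u(g,\cdot)=0$ when $[g]_u$ is not admissible.

> **Algorithm 2.** *Input:* a schedule and a sample size $s$.
>
> The root has polynomial $0$ and keeps the points with $|v|\le3$. For $i=1,\dots,m$:
> 1. Draw a uniform column $u_i$, and the columns that Algorithm 1 uses when started there. All calls at level $i$ share these columns.
> 2. At each node $g$ of level $i-1$, compute counts from its kept points, with $v$ replaced by $(v-g(x))/w_i$.
> 3. For each admissible $g_0\in\mathcal L_{u_i}$ with $c_{u_i}(g_0,3)\ge a_i/B$, run Algorithm 1 on $(u_i,g_0)$ to get $g'$.
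> 4. Create the child $g+w_ig'$. In column $u$ it keeps the points counted by $c_u(g',3)$, or none if there are more than $a_i$.
>
> Draw $s$ uniform columns. If they are distinct, every node of level $m$ that keeps a point in each of them returns its polynomial and one point from each.

All columns can be drawn in advance. We store kept points only for these $O(\log(1/h))$ columns, although the analysis refers to every column.

## 4 Theoretical Analysis

### 4.1 Geometric Quantities and List Recovery

Up to an additive constant, a polynomial of norm $r$ can take about
$$\Phi(r)=\prod_{1\le|\nu|\le p}\max\{1,h^{|\nu|}r\}$$
shapes on one column, at unit resolution. Here $\nu$ ranges over multi-indices. Our first theorem says that finding the whole polynomial costs little more than guessing it on one column.

**Theorem 1.** *Fix $k,p,s,\kappa,\epsilon$, and let $n\le h^{-\kappa}$ and $h^\kappa\le\delta\le1$. There is a randomized algorithm that reads at most $h^{-\epsilon}$ columns, runs in time $h^{-\epsilon}n\Phi(n)$, and returns a list of pairs $(g,T)$. Each $T$ consists of $s$ points from distinct columns.*

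*Suppose $\|g^*\|\le1$, and every column in a set $U_0$ of density at least $1/\kappa$ holds a point with $|v-g^*(x)|\le\delta$. Then, with probability at least $1-h$, some pair has all its points in columns of $U_0$ and satisfies*
$$\|g-g^*\|\le h^{-\epsilon}n\delta,\qquad\max_{(x,v)\in T}|v-g^*(x)|\le h^{-\epsilon}n\delta .$$

*Remark 2 (Optimality).* We use the grid example of Elekes (2002). Above the corner of each column place the points $v=0,1/n,\dots,(n-1)/n$. Consider the polynomials $n^{-1}\sum_\nu c_\nu(x/h)^\nu$ with integers $0\le c_\nu<nh^{|\nu|}/d$. There are at least $d^{-d}n\Phi(n)$ of them. They are $1/n$-separated, have norm below $1$, and pass through a point of every column. For $\delta=h/n^2$ and $\epsilon<1$, one list entry approximates at most one of them. Hence every algorithm needs expected time $\Omega(n\Phi(n))$.

In particular, the output is at most about the input size $nh^{-k}$ when $n\le h^{-2}$, and can be polynomially larger beyond that exponent. At $n=h^{-2}$ the input size is $n^{1+k/2}$. This is the source of our exponent.

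### 4.2 Guarantees on Recovery

The next theorem replaces the sampler of RANSAC. It does not use $\mathcal M$, and the outliers may be chosen after the inliers are seen.

**Theorem 2.** *Fix $s$, and let Assumption 1 hold with $\epsilon<1/(k(k+2))$ and a given $\delta\in[L^{-\kappa},1]$. In time $O(L)$ one can list ordered samples of $s$ distinct data points such that, with probability at least $1-1/L$, all points of some sample have $e(y)\le L^{4/(k+2)}\delta$. At most $L^{2/(k+2)-\epsilon/5}$ different data points occur in the list.*

The restriction on $\epsilon$ is harmless, since decreasing $\epsilon$ weakens Assumption 1.

**Theorem 3.** *Let Assumptions 1–4 hold with $\delta=0$. In time $O(L)$, and with probability at least $1-2/L$, one can compute a list of $o(L^{2/(k+2)})$ models that contains $b^*$. If $k\ge2$, one can also select a model orthogonal to at least $(1-\epsilon)N$ data points. If only $\pm b^*$ have that many, recovery is exact.*

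For the sampling version, let $\mathcal C_\alpha$ be the class of laws $P$ on $\mathbb S^{D-1}$ that admit a model $b^*$ and a patch satisfying Assumption 4 and the following conditions:

1. The restriction of $P$ to $\Gamma(\Omega)$ has a density in the coordinates $x$, and this density is at least $\alpha/\kappa$.
2. $P(0<e(y)<\alpha^\kappa)\le\alpha^{k+2}$.
3. $P(y\perp b)\le\frac12P(y\perp b^*)$ for all $b\in\mathcal M\setminus\{\pm b^*\}$.

**Corollary 4.** *Let $k\ge2$. Given independent samples from $P\in\mathcal C_\alpha$, one can recover $\pm b^*$ exactly, with probability $1-o(1)$, using $O(\alpha^{-1-k/2-\epsilon})$ samples and time.*

### 4.3 A Lower Bound with the Same Exponent

A query to the oracle $\mathrm{VSTAT}(L)$ of Feldman et al. (2017) is a Borel function $f$ with values in $[0,1]$. The oracle returns $\bar p=\mathbb E_Pf$ up to an error of $\max\{1/L,\sqrt{\bar p(1-\bar p)/L}\}$, which is the accuracy given by $L$ samples. Consensus counts, Hough bins, bounded losses and their bounded gradients can all be queried in this way.

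**Theorem 5.** *Let $\mathcal M=\mathcal M_E$ and $k\in\{2,3\}$, or let $\mathcal M=\mathbb S^{D-1}$ and $k=D-2$. There are constants $\kappa,c>0$ with the following property. Suppose an algorithm makes $q$ queries to $\mathrm{VSTAT}(L)$ and, for every $P\in\mathcal C_\alpha$, returns a vector within distance $c$ of $\pm b^*$ with probability at least $1/2$. Then*
$$qL\ge c\,\alpha^{-(k+2)},\qquad\text{and hence}\qquad q+L=\Omega(\alpha^{-1-k/2}).$$

## 5 Application: Robust Essential Matrix Estimation

Away from the baseline, the map from a scene point to its data point is an analytic immersion.

If scene points have a density bounded below on some ball, we obtain a patch with $k=3$. It spans $\langle b^*\rangle^\perp$, and the exponent is $5/2$.

If they have a density bounded below on one analytic piece of a surface, then $k=2$. Under Assumptions 2–4, nearly $N^2$ outliers are then tolerated in linear time, however they are distributed.

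Planar scenes show the role of the manifold. Suppose the inliers satisfy $z\propto Gz'$ for an invertible matrix $G$. Then $V^\perp=\{[a]_\times G:a\in\mathbb R^3\}$, so Assumption 4 fails for the relaxation to $\mathbb S^8$. But $[a]_\times G$ is essential only if the quadratic form $GG^\top$ is scalar on $a^\perp$. Unless $G$ is a multiple of an orthogonal matrix, at most two directions $a$ qualify. Thus Assumption 4 holds on $\mathcal M_E$, and the list in Theorem 3 contains the true essential matrix.

## 6 Conclusion and Discussion

The exponent of outlier-robust orthogonal regression is at most $1+k/2$, independently of the model. For hyperplanes and essential matrices, statistical query algorithms cannot improve on it.

The results are asymptotic. Their constants are very large, and we do not claim a practical algorithm. Theorems 1 and 2 allow noise, but the final selection is proved only for noiseless inliers. Remark 2 is unconditional, whereas Theorem 5 concerns a restricted model. That model does not cover algebraic operations on individual points, including our own use of a minimal solver.

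## A Proofs

### A.1 Proof of Continuation

We first show that a strongly varying polynomial cannot stay in a sparse set of heights.

**Lemma 6.** *There is $\Lambda=\Lambda(k,p,K)$ with the following property. Let $\beta:\mathbb R\to[0,3]$ have integral at most $22$ on every interval of length $K/4$. If $q$ is a polynomial with $|q|_I\ge\Lambda$, then the mean of $\beta(q(x))$ over $I$ is at most $89/K$.*

*Proof.* We may take $I$ to be the unit cube. Let $\bar\beta\le88/K$ be the average of $\beta$ on each interval $[jK/4,(j+1)K/4)$. Then $\Psi(t)=\int_0^t(\beta-\bar\beta)$ satisfies $|\Psi|\le22$. It suffices to show $\int_I\Psi'(q)\le1/K$.

Some partial derivative $q'=\partial_iq$ has norm at least $\Lambda/k$. The measure of $\{x:|q'(x)|<\sqrt\Lambda\}$ tends to zero as $\Lambda\to\infty$, uniformly in $q$. This holds because polynomials of norm one form a compact set and have null zero sets.

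On each line in direction $i$, the complement of this set splits into at most $3p$ intervals on which $q'$ is monotone. On each interval, integration by parts gives
$$\Big|\int\Psi'(q)\Big|=\Big|\int\frac{(\Psi\circ q)'}{q'}\Big|\le\frac{66}{\sqrt\Lambda}.$$
Taking $\Lambda$ large proves the claim. □

From now on, write $\phi_u(r)=\#\{(x,v)\text{ in }u:|v-g^*(x)|\le r\}$. The symbol $\mathbb E_u$ denotes the mean over all columns.

**Lemma 7** (Continuation). *Fix $K\ge200$ and $\eta>0$. There are constants $R$ and $c>0$ with the following property. Suppose a set $U$ of columns satisfies*
$$\mathbb E_u\,\underline f_u\ge\frac{200}K,\qquad\text{where}\quad\underline f_u=\mathbf 1_U(u)\frac{\phi_u(1)}{\phi_u(2K)}. \tag{3}$$
*Then there is $U'\subset U$ of density at least $1/K$ such that, whenever $I_0\in U'$ and $\|g_0-g^*\|_{I_0}\le1$, Algorithm 1 achieves $\|g_J-g^*\|\le1$ with probability at least $ch^\eta$. It uses $O(\log(1/h))$ score evaluations. The conclusion still holds if some scores $f_u(g)$ with $\|g-g^*\|_u>1$ are replaced by zero.*

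*Proof.* Take $R\ge6\cdot4^p$ and put $H=3(2R)^p$. Cubes of side $\min(1,R^jh)$ form *generation* $j$. A cube used as a subscript of $\underline f$ or $\bar f$ denotes the mean over its columns.

**Bounds on the score.** If $\|g-g^*\|_u\le1$, then $[g]_u$ is within $3/2$ of $g^*$ on $u$. Hence $f_u(g)\ge\underline f_u$.

Likewise, if $\|g-g^*-t\|_u\le1$ for an integer $t$, then
$$f_u(g)\le\bar f_u(t):=\frac{\#\{(x,v)\text{ in }u:|v-g^*(x)-t|\le5\}}{\#\{(x,v)\text{ in }u:|v-g^*(x)-t|\le K-2\}}\le1. \tag{4}$$
Let $t$ range over the integers of an interval $W$ of length $K/2$. A point counted in one numerator is counted in every denominator, and in at most $11$ numerators. Therefore
$$\sum_{t\in W\cap\mathbb Z}\bar f_u(t)\le11. \tag{5}$$

**Choice of $U'$.** Consider the maximal cubes, over all generations, with $\underline f_I<100/K$. They are disjoint, so together they contribute at most $100/K$ to the mean in (3). Since $\underline f\le1$, the columns outside them have density at least $100/K$. Each such column lies in $U$, and all its ancestors satisfy $\underline f_{I_j}\ge100/K$.

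For a cube $I$ of generation $j\ge p+2$, let $I'$ be a uniform subcube of generation $j-p-2$, and put
$$\Delta(I)=\mathbb E_{I'}\sum_{t\in\mathbb Z,\ |t|\le H+1}\big(\bar f_{I'}(t)-\bar f_I(t)\big)^2 .$$
For a uniform column $I_0$, orthogonality of conditional expectations gives
$$\mathbb E\,\Delta(I_j)=\sum_t\big(\mathbb E\,\bar f_{I_{j-p-2}}(t)^2-\mathbb E\,\bar f_{I_j}(t)^2\big).$$
The sum over $j$ telescopes and is at most $(p+2)(2H+3)$.

Call step $j$ *regular* if $j\ge p+2$ and $\Delta(I_j)\le K^{-2}$. By Markov's inequality, outside a set of columns of density at most $1/K$, the number of irregular steps is at most $p+2+K^3(p+2)(2H+3)$. This bound does not depend on $h$. Remove this exceptional set from the columns found above, and call the remainder $U'$.

**An arbitrary step.** Suppose $\|g_{j-1}-g^*\|_{I_{j-1}}\le1$. Then $[g^*]_{I_j}\in\mathcal N_j$. By (1), $|\mathcal N_j|\le C_R$ for a constant $C_R$. The algorithm therefore chooses $[g^*]_{I_j}$ with probability at least $1/(2C_R)$.

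**A regular step.** Under the same supposition, take $g\in\mathcal N_j$ and put $q=g-g^*$. Then $\|q\|_{I_{j-1}}\le3$, so $\|q\|_{I_j}\le H$.

Each subcube $I'$ of generation $j-p-2$ has side ratio at most $R^{-p-1}$. By (1), $|q|_{I'}\le2^pR^{-p-1}H\le1/2$. Thus $\|q-t(I')\|_{I'}\le1$ for an integer $t(I')$ with $|t(I')|\le H+1$. By (4) and Cauchy–Schwarz, the mean score of $g$ over $I_j$ is at most
$$\mathbb E_{I'}\bar f_{I'}(t(I'))\le\mathbb E_{I'}\bar f_{I_j}(t(I'))+\frac1K\le\mathbb E_{x\in I_j}\beta(q(x))+\frac1K,$$
where $\beta(r)=\sum_{t\in\mathbb Z,\,|t-r|\le1}\bar f_{I_j}(t)$. By (5), $\beta$ satisfies the hypothesis of Lemma 6.

So every candidate with $|q|_{I_j}\ge\Lambda$ has mean score at most $90/K$, while $[g^*]_{I_j}$ has mean score at least $100/K$. By Hoeffding's inequality, a constant number of sampled columns estimates all these means within $4/K$, with probability at least $1/2$.

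On this event $[g^*]_{I_j}$ is accepted, and every accepted candidate has $|q|_{I_j}<\Lambda$. Since $|q(x)|\le3$ on $I_{j-1}$, such a candidate has $\|q\|_{I_j}\le2\Lambda+3$. At most $C_1=C_1(k,p,K)$ lattice points satisfy this bound. The algorithm therefore chooses $[g^*]_{I_j}$ with probability at least $1/(4C_1)$.

**Putting the steps together.** The number of irregular steps is bounded, so all steps succeed with probability at least $c'(4C_1)^{-J}$ for a constant $c'>0$. Since $C_1$ does not depend on $R$, we can choose $R$ with $R^\eta\ge4C_1$. The probability is then at least $ch^\eta$. □

### A.2 Proof of List Recovery

We next find widths at which hypothesis (3) holds.

**Lemma 8** (Schedule). *Under the hypotheses of Theorem 1, there are constants $\tau>0$ and $K$, depending only on $\kappa$ and $\gamma$, a set $U\subset U_0$ of density at least $\tau$, and a schedule such that, for $1\le i\le m$,*
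$$\frac{a_i}B\le\phi_u(w_i)\le\phi_u(2Kw_i)\le a_i\quad(u\in U),\qquad\mathbb E_u\,\mathbf 1_U(u)\frac{\phi_u(w_i)}{\phi_u(2Kw_i)}\ge\frac{200}K. \tag{6}$$

*Proof.* Put $j_*=\lfloor\log_B(1/\delta)\rfloor\le2\kappa/\gamma^2$. For $u\in U_0$ and $0\le j\le j_*$, round $\phi_u(B^{-j})\in[1,n]$ up to a power of $B^\gamma$. Each rounded number has at most $2+2\kappa/\gamma^3$ possible values. Hence a set $U\subset U_0$ of density at least
$$\tau=\kappa^{-1}(2+2\kappa/\gamma^3)^{-1-2\kappa/\gamma^2}$$
shares one rounded sequence $\varphi_0\ge\dots\ge\varphi_{j_*}\ge1$. Since $\tau$ does not depend on $K$, we may fix $K$ to be a power of two with $\tau(2K)^\gamma\ge400$.

Call $j\in[1,j_*]$ *slow* if $\varphi_{j-1}/\varphi_j\le B^{1-2\gamma}$. For slow $j$ and $u\in U$,
$$\phi_u(B^{-j})\ge B^{\gamma-1}\varphi_{j-1}\ge B^{\gamma-1}\phi_u(B^{1-j}).$$
Write $B=(2K)^l$ and consider the widths $w=B^{-j}(2K)^i$ with $0\le i<l$. The product of the ratios $\phi_u(w)/\phi_u(2Kw)$ is at least $B^{\gamma-1}$, so their arithmetic mean is at least $(2K)^{\gamma-1}$. Averaging over columns shows that one of these widths satisfies (6) with the cap $\varphi_{j-1}$.

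Put $j_0=0$. Let $j_i$ be the first slow index that is at least $j_{i-1}+1/\gamma$, and stop at $j_m$ when none remains. Then $m\le2\kappa/\gamma$. Let $w_i$ and $a_i$ be the width and cap just found for $j_i$.

It remains to check (2). The $e_i=j_i-j_{i-1}-1/\gamma$ indices immediately before $j_i$ are not slow, so $B^{(1-2\gamma)e_i}\le a_{i-1}/a_i$. Also $B^{e_i}\le h^{-\kappa}$ and $B^{1+1/\gamma}\le h^{-2\gamma}$. Thus
$$\frac{w_{i-1}}{w_i}\le B^{e_i+1+1/\gamma}\le h^{-4\kappa\gamma}\frac{a_{i-1}}{a_i}.$$
Finally, let $e$ be the number of indices in $[j_m+1/\gamma,j_*]$. None is slow, so $B^{(1-2\gamma)e}\le a_0$. The same calculation gives $w_m/\delta\le B^{e+1+1/\gamma}\le h^{-4\kappa\gamma}a_0$. □

*Proof of Theorem 1.* Take $K$ from Lemma 8, and then $R$ from Lemma 7 with $\eta=\gamma^2$. There are polylogarithmically many schedules. Run Algorithm 2 independently $\lceil h^{-3\kappa\gamma}\rceil$ times on each.

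**Correctness.** Consider a run on the schedule of Lemma 8. Call a node $g$ of level $i$ *correct* if $\|g-g^*\|\le w_i$ and, in each column of $U$, it keeps all points within $w_i$ of $g^*$ and none farther than $5w_i$. The root is correct.

Condition on the first $i-1$ levels, and fix a correct node $g$ of level $i-1$. The random choices at level $i$ are independent of it. The rescaled target $\tilde g=(g^*-g)/w_i$ has norm at most $r_i$. So $[g']_u$ is admissible whenever $\|g'-\tilde g\|_u\le1$.

The kept points satisfy (3) for $\tilde g$. Indeed, discarding the other points leaves the numerators in (6) unchanged and can only decrease the denominators.

With probability at least $1/K$, the column $u_i$ lies in the set $U'$ of Lemma 7. By (6), $[\tilde g]_{u_i}$ is then one of the starting polynomials. Its continuation satisfies $\|g'-\tilde g\|\le1$ with probability at least $ch^{\gamma^2}$. In that case, for $u\in U$, the count $c_u(g',3)$ includes all points within $w_i$ of $g^*$ and none beyond $5w_i$. By (6) it is at most $a_i$, so the child is correct.

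The final $s$ columns are distinct and lie in $U$ with probability at least $\tau^s/2$. A correct node of level $m$ keeps a point in each, because $w_m\ge\delta$. Its errors are at most $5w_m\le5h^{-5\kappa\gamma}n\delta$.

One run thus succeeds with probability $\Omega(h^{m\gamma^2})=\Omega(h^{2\kappa\gamma})$. All repetitions fail with probability less than $h$.

**Running time.** Consider any schedule. At level $i$, admissible polynomials have $O(\Phi(r_i))$ different nonconstant parts. For each parent, stored column and nonconstant part, sort the residuals of the at most $a_{i-1}$ kept points. Every count then takes two binary searches. A child's points can be copied in time $O(a_i)$ per stored column.

For a fixed nonconstant part, a point is counted by $c_{u_i}(g_0,3)$ for at most $6d+1$ constant terms. We can therefore list the starting polynomials from the points, and a parent has $O(\Phi(r_i)Ba_{i-1}/a_i)$ children. If level $i$ has $T_i$ nodes, then
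$$T_ia_i\le O(B\,\Phi(r_i))\,T_{i-1}a_{i-1}.$$
Up to logarithmic factors, one run takes time $a_0B^m\prod_i\Phi(r_i)$.

For each multi-index $\nu\ne0$, put $\lambda=h^{|\nu|-4\kappa\gamma}\le1$. By (2), and because every ratio $a_{i-1}/a_i$ is at least one,
$$\prod_i\max\{1,h^{|\nu|}r_i\}\le\prod_i\max\Big\{1,\lambda\frac{a_{i-1}}{a_i}\Big\}\le\max\{1,\lambda a_0\}\le h^{-5\kappa\gamma}\max\{1,h^{|\nu|}n\}.$$
Since $B^m\le h^{-2\kappa\gamma}$, all runs together take time at most $h^{-(5d+7)\kappa\gamma}n\Phi(n)$. They read at most $h^{-4\kappa\gamma}$ columns. Choosing $(5d+7)\kappa\gamma\le\epsilon$ finishes the proof. □

### A.3 Proofs of Recovery

*Proof of Theorem 2.* Choose powers of two $\rho\asymp L^{-\epsilon/2}$ and $\ell\in[2,4]\cdot L^{-1/(k+2)-\epsilon}$. Divide the $x$-space into dyadic *blocks* of side $\rho$, and the blocks into columns of side $\ell$. Put $h=\ell/\rho$. Bucketing the data by column takes time $O(L)$.

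Order $\rho^{-k}$ blocks lie inside $\Omega$, so one of them holds $O(\rho^kL)$ points. For a suitable
$$n\asymp\ell^kL\asymp L^{2/(k+2)-k\epsilon},$$
at least three quarters of its columns hold at most $n$ points. The algorithm treats all fuller columns as empty.

Draw $\theta$ uniformly from $\mathbb S^{D-1}$. Give each point that is read the value $v=\langle\theta,y\rangle/2$. Apply Theorem 1 to every block, rescaled to the unit cube, with degree $p=\lceil2\kappa/\epsilon\rceil$, with $\epsilon/4$ in place of $\epsilon$, and with a sufficiently large constant in place of $\kappa$.

In the block chosen above, let $g^*$ be the Taylor polynomial of $\langle\theta,\Gamma\rangle/2$ at the corner. Its norm is at most $1/2+O(\rho)\le1$, and its error is $O(\rho^{p+1})\le\delta/2$. By Assumption 1, each retained column holds a point with $|v-g^*(x)|\le\delta$.

For a fixed vector $a$ we have $\Pr(|\langle\theta,a\rangle|<t\|a\|_2)=O(t)$. Call a retained column *spoiled* if it holds a point with
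$$|\langle\theta,y-\Gamma(x(y))\rangle|<c\,e(y)/n.$$
For small $c$, each column is spoiled with probability at most $1/8$. So with probability at least $1/2$, the retained unspoiled columns form a set $U_0$ of density at least $1/2$. Theorem 1 then yields, with probability at least $1-h$, a sample whose points satisfy
$$e(y)=O(h^{-\epsilon/4}n^2\delta)\le L^{4/(k+2)}\delta.$$
Repeating with $O(\log L)$ independent choices of $\theta$ reduces the failure probability to $1/L$.

The number of points read in all calls is
$$O(\rho^{-k}h^{-\epsilon/4}n\log L)\le L^{2/(k+2)-\epsilon/5}.$$
The time of all calls is at most this bound multiplied by $\Phi(n)$. Since $nh^2\le1$ and $nh\le L^{1/(k+2)}$, we have $\Phi(n)\le L^{k/(k+2)}$. The calls therefore take time $o(L)$. □

*Proof of Theorem 3.* Decrease $\epsilon$ if necessary. Apply Theorem 2 with $s=D+1$ and $\delta=L^{-\kappa-2}$, using $\kappa+2$ in place of $\kappa$. By Assumption 2, some sample $(y_0^*,\dots,y_D^*)$ lies exactly on the patch.

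The points $y_1^*,\dots,y_D^*$ span $V$. Otherwise Assumption 3 would make them linearly independent, although $\dim V<D$.

For each listed sample $(y_0,\dots,y_D)$, compute $W=\operatorname{span}(y_1,\dots,y_D)$. Discard the sample unless $y_0\in W$. Among the remaining samples with the same first point, keep one whose $W$ has the least dimension.

The subspace kept for $y_0^*$ contains $V$ by Assumption 3. Its dimension is at most $\dim V$, so it equals $V$. Running the solver on the kept subspaces gives $O(L^{2/(k+2)-\epsilon/5})$ models, including $b^*$.

For $k\ge2$, draw $\lceil L^{2/(k+2)}\rceil$ fresh uniform data points, and return the listed model orthogonal to most of them. This takes time $o(L)$. Assumption 1 gives $N=\Omega(L^{k/(k+2)+k\epsilon})$, so the expected count for $b^*$ is $\Omega(L^{k\epsilon})$. By Chernoff's bound and a union bound, with probability at least $1-1/L$, $b^*$ beats every listed model that fits fewer than $(1-\epsilon)N$ points. □

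*Proof of Corollary 4.* We may assume $\epsilon<1$. Draw $L=\lceil\alpha^{-1-k/2-\epsilon}\rceil$ points. We verify the assumptions with a small $\epsilon'\le0.1$ in place of $\epsilon$.

A grid cube of side $\frac12L^{-1/(k+2)-\epsilon'}$ in $\Omega$ receives $\Omega(\alpha^{-2\epsilon/(k+2)}L^{-k\epsilon'})$ patch points in expectation. For small $\epsilon'$ this is a positive power of $L$, so Assumption 1 holds with probability $1-o(1)$.

Assumption 2 fails with probability at most $L\alpha^{k+2}=o(1)$.

For Assumption 3, condition on any subset of the points. If its span does not contain $V$, the preimage of that span under $\Gamma$ is null, by analyticity. So almost surely no other patch point lies in it.

Finally, put $\bar\alpha=P(y\perp b^*)=\Omega(\alpha)$. With probability $1-o(1)$ we have $N\ge0.9\bar\alpha L$. The data points orthogonal to a model $b\ne\pm b^*$ lie in a subspace that is spanned by at most $D$ of them and has $P$-mass at most $\bar\alpha/2$. Condition on each of the $O(L^D)$ possible spanning sets and apply Chernoff's bound. With probability $1-o(1)$, every such model fits at most $0.6\bar\alpha L+D<(1-\epsilon')N$ points. Theorem 3 now applies. □

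### A.4 Proof of the Lower Bound

We hide the inliers by removing an equal mass of outliers from a thin band around them. Diakonikolas et al. (2021) use a related moment-matching construction in high dimension. Our analysis rests on the following classical estimate (Hörmander, 1971; see Stein, 1993, Chapter XI, §3).

**Smoothing estimate.** *Let $F$ and $\chi$ be smooth real functions of $(t,\zeta)\in\mathbb R^{k+1}\times\mathbb R^{k+1}$, with $\chi$ compactly supported. Suppose that*
$$\det\begin{pmatrix}F&\nabla_\zeta F^\top\\ \nabla_tF&\nabla_t\nabla_\zeta^\top F\end{pmatrix}\ne0\qquad\text{on }\operatorname{supp}\chi\cap\{F=0\}. \tag{7}$$
*Let $\pi_t$ be surface measure on $\{\zeta:F(t,\zeta)=0\}$, weighted by $\chi/\|\nabla_\zeta F\|_2$. Then $Tf(t)=\int f\,d\pi_t$ is bounded from $L^2$ to the Sobolev space $H^{k/2}$.*

*Proof of Theorem 5.*

**A family of models.** For the essential manifold with $k=3$, put
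$$z=(1,\zeta_1,\zeta_2),\qquad z'=(1,\zeta_3,\zeta_4),\qquad E(t)=[(0,t_4,1)]_\times\exp\big([(t_1,t_2,t_3)]_\times\big).$$
Let $F=z^\top E(t)z'$. Let $y(\zeta)$ and $b(t)$ be the normalized vectorizations of $zz'^\top$ and $E(t)$. At $t=0$, the function $F$ and its four $t$-derivatives are
$$\zeta_1-\zeta_3,\qquad\zeta_4,\qquad\zeta_1\zeta_4,\qquad-1-\zeta_1\zeta_3,\qquad\zeta_4-\zeta_2 .$$
Their first-order Taylor polynomials at $\zeta^0=(0,0,0,1)$ are $\zeta_1-\zeta_3$, $\zeta_4$, $\zeta_1$, $-1$ and $\zeta_4-\zeta_2$. These are linearly independent, which is (7) at $(0,\zeta^0)$.

For $k=2$, set $t_4=0$ and $\zeta_4=\exp\zeta_2$. The Taylor polynomials at $\zeta^0=0$ are then $\zeta_1-\zeta_3$, $1+\zeta_2$, $\zeta_1$ and $-1$, which are again independent.

In both cases, the distinct entries of $zz'^\top$ on $\{\zeta_1=\zeta_3\}$ are
$$1,\quad\zeta_1,\quad\zeta_1^2,\quad\zeta_2,\quad\zeta_1\zeta_2,\quad\zeta_4,\quad\zeta_1\zeta_4,\quad\zeta_2\zeta_4 .$$
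These eight functions are linearly independent. Hence the inliers span $\langle b(t)\rangle^\perp$ at $t=0$, and by continuity for all small $t$.

For the sphere, take $y(\zeta)\propto(1,\zeta)$, $\zeta^0=0$ and $F=\zeta_{k+1}-t_{k+1}-\sum_{i\le k}t_i\zeta_i$. Let $b(t)$ be the normalized coefficient vector of $F$. Condition (7) and the spanning property are immediate.

**The hard laws.** In every case $F(0,\zeta^0)=0$, so (7) implies that $\nabla_\zeta F$ and $\nabla_tF$ are nonzero there. It also implies that $t\mapsto b(t)$ is an immersion.

Choose a small neighborhood $Z$ of $\zeta^0$, and then a small $r>0$. We can arrange that, for $|t|\le3r$, condition (7) holds on $Z$ and the set $\{y(\zeta):\zeta\in Z,\ F(t,\zeta)=0\}$ is a connected analytic graph over $k$ coordinates. Choose $\chi\ge0$ supported in $\{|t|<3r\}\times Z$. For $|t|\le2r$, make it positive on a fixed neighborhood of $\zeta^0$ and normalize it so that $\pi_t$ has mass one.

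Let $\psi$ be smooth and supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,k$. Put $\psi_w=w^{-k-1}\psi(\cdot/w)$ and
$$\bar\pi_t=\int\psi_w(t-t')\,\pi_{t'}\,dt'\qquad(|t|\le r,\ w\le r).$$
This signed measure has mass one. For fixed $\zeta$, the hypersurface $\{t':F(t',\zeta)=0\}$ has area $O(w^k)$ in a ball of radius $w$. By the coarea formula, $\bar\pi_t$ therefore has a density of size $O(1/w)$.

Let $\mu$ be the uniform law on $Z$. Take $w=C\alpha$, with $C$ so large that $\alpha|\bar\pi_t|\le\mu/2$. Then
$$P_t=\mu+\alpha(\pi_t-\bar\pi_t)$$
is a probability law. It is the sum of $\alpha\pi_t$ and a measure between $\mu/2$ and $3\mu/2$.

Its image under $y$ belongs to $\mathcal C_\alpha$ for large $\kappa$, with $b^*=b(t)$. Condition 1 holds on a fixed small cube, and the spanning property gives Assumption 4. Points with $0<e(y)<\alpha^\kappa$ have $0<|F|=O(\alpha^\kappa)$, so their mass is $O(\alpha^\kappa)\le\alpha^{k+2}$. Every model other than $\pm b(t)$ is orthogonal to a set of mass zero, by analyticity and the spanning property.

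**One query.** Let $f$ be a query, and put $p_0=\mathbb E_\mu f$ and $p_t=\mathbb E_{P_t}f$. Replacing $f$ by $1-f$, we may assume $p_0\le1/2$. Extend $f$ by zero outside $Z$. Then
$$p_t-p_0=\alpha\,(Tf-\psi_w*Tf)(t).$$
The vanishing moments give $|1-\hat\psi(\xi)|=O(|\xi|^{k/2})$. By Plancherel's theorem and the smoothing estimate,
$$\int_{|t|\le r}(p_t-p_0)^2\,dt=O\big(\alpha^2w^k\|Tf\|_{H^{k/2}}^2\big)=O(\alpha^{k+2}p_0).$$

Since $P_t\ge\mu/2$, we have $p_t(1-p_t)\ge p_0/8$. So $p_0$ is a legal answer whenever $(p_t-p_0)^2\le p_0/(8L)$. By Markov's inequality, it is illegal for only an $O(L\alpha^{k+2})$ fraction of the parameters $|t|\le r$. If $p_0=0$, that fraction is zero.

**Putting everything together.** Draw $t$ uniformly with $|t|\le r$, and let the oracle answer $\mathbb E_\mu f$ whenever this is legal. Fix the algorithm's random choices, and consider the run in which every answer is $\mathbb E_\mu f$. The actual run agrees with it except with probability $O(qL\alpha^{k+2})$.

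The output of this run does not depend on $t$. Since $t\mapsto b(t)$ is an immersion, for small $c$ the output lies within $c$ of $\pm b(t)$ with probability at most $1/4$. Hence $1/2\le1/4+O(qL\alpha^{k+2})$, which proves the theorem. □
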